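# AGNOSTIC LEARNING OF HALFSPACES BEYOND APPROXIMATE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that halfspaces on $\{-1,1\}^n$ can be learned agnostically, under every distribution and to any fixed accuracy, in time $2^{\tilde O(\sqrt n)}$. The best bound that we know of in the literature is $2^{O(n/\log\log n)}$. The same result holds for Boolean functions of a constant number of halfspaces. Our algorithm is linear regression over features computed from the unlabeled data. We show that under any given distribution, $2^{\tilde O(\sqrt n)}$ efficiently computable features approximate all halfspaces on average, whereas pointwise approximation requires $2^{\Omega(n)}$. The main step is a central limit theorem with no independence hypothesis: every affine function is either nearly Gaussian, or has its standard deviation reduced by a constant factor after a conditioning that can be guessed with $\tilde O(\sqrt n)$ bits.

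**Keywords.** Agnostic learning, halfspaces, approximate rank, stochastic localization

**Subject classification.** 68Q32, 68Q25, 60F05.

## 1. Introduction

An agnostic learner receives arbitrarily labeled examples and must predict nearly as well as the best function in a given class. The standard method, due to Kalai *et al.* (2008), is $\ell_1$ regression over a fixed set of features. It succeeds under every distribution when each concept is pointwise close to a linear combination of the features. The least number of such features is the *approximate rank* of the class.

Klivans & Sherstov (2010) determined the limits of this method. They showed that disjunctions require $2^{\Omega(\sqrt n)}$ features and that majority functions require $2^{\Omega(n/\log n)}$. The pattern matrix method raises the latter bound to $2^{\Omega(n)}$ (Sherstov 2011). They asked for an approach to agnostic learning that avoids pointwise approximation. For disjunctions, such an approach was found by Diakonikolas *et al.* (2025) and Chen *et al.* (2026), with running time $2^{\tilde O(n^{1/3})}$. For majority functions and general halfspaces, the best running time that we know of in the literature is $2^{O(n/\log\log n)}$ at fixed accuracy (arXiv:2612.42369).

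A *halfspace* is a function $\operatorname{sgn}t:\{-1,1\}^n\to\{-1,1\}$, where $t$ is affine and has no zeros on the cube. We place no bound on the coefficients of $t$.

**Our results.** We show that halfspaces can be learned in essentially the time that fixed features require for disjunctions.

THEOREM 1.1 (Halfspaces). *Fix $\epsilon>0$. Halfspaces on $\{-1,1\}^n$ are agnostically learnable to accuracy $\epsilon$, under every distribution, in time $\exp\{O(\sqrt n\log^9n)\}$.*

The reason is that the lower bounds on approximate rank fail, by a wide margin, once the features may depend on the distribution of the unlabeled examples.

THEOREM 1.2 (Features). *Fix $\epsilon>0$ and an integer $s\geqslant1$. There is a number $r=\exp\{O(\sqrt n\log^9n)\}$ and a randomized algorithm with the following property. Given a distribution $\mu$ on $m$ points of $\{-1,1\}^n$, it runs in time $\operatorname{poly}(m,r)$ and outputs real functions $\phi_1,\dots,\phi_r$ on these points. Every Boolean function $f$ of $s$ halfspaces satisfies*

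$$\mathop{\mathbf E}_{\phi_1,\dots,\phi_r}\ \min_{\alpha_1,\dots,\alpha_r}\ \mathop{\mathbf E}_{x\sim\mu}\Big|f(x)-\sum_i\alpha_i\phi_i(x)\Big|\leqslant\epsilon .$$

There are $2^{O(n^2)}$ such functions $f$, so the union of $O(n^2)$ independent outputs approximates all of them within $2\epsilon$ with high probability.

Two qualifications apply throughout. The constants in the exponents depend on $\epsilon$ through a compactness argument, and we do not estimate them. Running time is measured in operations on real numbers (Section 2.4).

**Additional applications.** Alman *et al.* (2026) learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt n)}$ from noiseless examples. On the cube, we obtain the same bound with arbitrary labels.

THEOREM 1.3 (Functions of halfspaces). *Fix $\epsilon>0$ and $s\geqslant 1$. Boolean functions of $s$ halfspaces on $\{-1,1\}^n$ are agnostically learnable to accuracy $\epsilon$, under every distribution, in time $\exp\{O(\sqrt n\log^9n)\}$.*

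**Our techniques.** If $|t|$ is seldom much smaller than its root mean square, then a polynomial of degree $O(\sqrt n)$ approximates $\operatorname{sgn}t$ on average. We split an arbitrary distribution into parts where this condition holds. There are two steps.

First, we show that a non-Gaussian $t$ always admits a cheap splitting that reduces its standard deviation (Section 4). The Gaussian law is characterized by the fact that reweighting by $e^{\theta t}$ does not change the variance. The rate of change is a third moment. Cheap conditionings make the third moment tensor small, after which the variance can grow in only about $\sqrt n$ directions. Noisy advice about $t$ is enough to locate these directions and to condition on them.

Iterating this step handles halfspaces with polynomial weights. General halfspaces have up to $\Theta(n\log n)$ scales, and we cannot pay $\sqrt n$ for each. In the second step, we make the price of a scale proportional to its probability (Section 5).

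## 2. Preliminaries

We assume that $n$ is large in terms of $\epsilon$, and that $\epsilon\leqslant1/10$. Throughout, $L$ is the least power of $2$ with $L\geqslant\sqrt n$. We write $\mathbf E[X;A]$ for the expectation of $X$ times the indicator of $A$.

**2.1. Agnostic learning.** We use the model of Kearns *et al.* (1994). Examples come from an arbitrary distribution on $\{-1,1\}^n\times\{-1,1\}$. Let $\operatorname{err}(f)=\mathbf P[f(x)\neq y]$, and let $\mathsf{opt}$ be the least error in the concept class. A learner has *accuracy* $\epsilon$ if, with probability at least $2/3$, it outputs a hypothesis with error at most $\mathsf{opt}+\epsilon$. Its time bound also covers the evaluation of the hypothesis.

**2.2. Affine functions.** Let $\mathcal A$ be the space of affine functions on the cube. When working with a distribution $\mu$, we identify functions that agree on $\operatorname{supp}\mu$. We write $\|f\|_\mu=(\mathbf E_\mu f^2)^{1/2}$, and $\sigma_\mu(f)$ for the standard deviation. Call $\mu$ *tame* if $|f(x)|\leqslant n^3\|f\|_\mu$ for all $f\in\mathcal A$ and $x\in\operatorname{supp}\mu$. If $f_1,f_2,\dots$ is an orthonormal basis of a subspace $U\subseteq\mathcal A$, then

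$$\max\{f(x)^2: f\in U,\ \|f\|_\mu=1\}=\sum_if_i(x)^2.\tag{2.1}$$

Every halfspace equals $\operatorname{sgn}t$ for some $t\in\mathcal A$ with $1\leqslant|t|\leqslant2^{O(n\log n)}$ on the cube (Muroga 1971).

By Jackson's theorem (see Cheney 1966), for each $0<\gamma<1$ there is a polynomial of degree $O(1/(\gamma\epsilon))$ that is bounded by $1$ on $[-1,1]$ and is within $\epsilon$ of $\operatorname{sgn}u$ for $\gamma\leqslant|u|\leqslant1$.

**2.3. Matrix analysis and relative entropy.** For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$ and $A_+=(A+|A|)/2$. Symmetric matrices satisfy $\||A|-|B|\|_F\leqslant\|A-B\|_F$ (Araki & Yamagami 1981).

Relative entropy $\mathrm{KL}$ is taken with natural logarithms. A random sign with mean $u$ has relative entropy at most $u^2$ with respect to a uniform sign. We need two standard consequences of $\mathrm{KL}(P\|R)\leqslant b$:

$$P(A)\geqslant\tfrac12\ \Longrightarrow\ R(A)\geqslant\tfrac14e^{-2b},\tag{2.2}$$

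$$P\left[\frac{dP}{dR}>e^{(b+1)/\epsilon}\right]\leqslant\epsilon.\tag{2.3}$$

The first follows from data processing. The second is Markov's inequality, since the negative part of $\ln(dP/dR)$ has $P$-expectation at most $1$.

**2.4. Model of computation.** Arithmetic, comparison, exponentiation, and sampling a uniform or Gaussian real have unit cost. Diagonalizing a symmetric matrix has polynomial cost. A distribution is given by its support and its weights.

## 3. Splittings: definition and properties

DEFINITION 3.1. A *sampler* is a randomized algorithm that receives a distribution $\mu$, generates a transcript $\omega$, and outputs a distribution $\mu_\omega$ on $\operatorname{supp}\mu$ determined by $\omega$. Let $R$ be the law of its transcript. A *guided run* is any law $P$ on transcripts such that $\mathbf E_P\,\mu_\omega=\mu$. Its *information cost* is $\mathbf E_P\,\mathrm{KL}(\mu_\omega\|\mu)$, and its *advice cost* is $\mathrm{KL}(P\|R)$.

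A guided run splits $\mu$ into parts. It may depend on the target function and is used only in the analysis. The sampler never sees the target. Small information cost means that the parts are large, and small advice cost means that the sampler has a reasonable chance of producing them.

**3.1. Composition.** Suppose that a bounded number of guided runs are performed in succession, each on the output of the previous one. The distributions $\mu_1,\mu_2,\dots$ form a martingale, so the composite is a guided run. If $x$ is drawn from the final distribution, then its law given the first $i$ runs is $\mu_i$. By the chain rule, each cost of the composite is the sum of the expected costs of the pieces.

Between runs, the guide may choose among $M$ options while the sampler chooses uniformly. This adds $\ln M$ to the advice cost. Finally, by the law of total variance, every guided run satisfies

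$$\mathbf E_P\,\sigma_{\mu_\omega}(t)^2\leqslant\sigma_\mu(t)^2.\tag{3.2}$$

**3.2. Thin sets.** Let $\varnothing\neq Z\subseteq S\subseteq\{-1,1\}^n$. We call $Z$ *$j$-thin in $S$* if there is a $j$-dimensional space $V$ of affine functions on $S$ such that

$$\max_Z|f|\leqslant n^{-2}\max_S|f|\qquad(f\in V).$$

LEMMA 3.3. *There is a monotone function $\Pi$ on nonempty subsets of the cube, with $0\leqslant\Pi\leqslant O(n\log n)$, such that $\Pi(Z)\leqslant\Pi(S)-j$ whenever $Z$ is $j$-thin in $S$.*

PROOF. View a point $x$ as $(1,x)\in\mathbb Z^{n+1}$, so that affine functions become linear. The *score* of $k$ linearly independent points is $k+\log_2g$, where $g$ is the greatest common divisor of their $k\times k$ minors. Let $\Pi(S)$ be the largest score of a tuple from $S$. Hadamard's inequality bounds it by $O(n\log n)$.

Start with an optimal tuple from $Z$. We raise its score by at least $1$ in each of $j$ steps, bringing in one point of $S$ per step. Before a step, the tuple has fewer than $j$ points outside $Z$. Choose $f\in V$ that vanishes on those points and has $\max_S|f|=1$. Then $|f|\leqslant n^{-2}$ on the whole tuple. Pick $x\in S$ with $|f(x)|=1$.

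If $x$ lies outside the span of the tuple, append it. The new minors are integer combinations of the old ones, so $g$ does not decrease. Otherwise $x=\sum c_ix_i$ with $\sum|c_i|\geqslant n^2$, and some $|c_i|$ is at least $2$. Replacing $x_i$ by $x$ multiplies $g$ by $|c_i|$. □

LEMMA 3.4 (Peeling). *Consider a randomized test that, given a distribution, either accepts it or returns a set of probability at least $e^{-\lambda j}$ that is $j$-thin in the support, for some $j\geqslant1$. Then there is a sampler that always outputs an accepted distribution. It calls the test $O(|\operatorname{supp}\mu|\,n\log n)$ times. Its own law is a guided run, with advice cost $0$ and information cost at most*

$$1+\lambda\,\mathbf E[\Pi(\operatorname{supp}\mu)-\Pi(\operatorname{supp}\mu_\omega)].$$

PROOF. We partition the support. Let $S_0$ be the set of points not yet assigned. Condition $\mu$ on $S_0$, and keep conditioning on the sets returned by the test until it accepts. By Lemma 3.3, this takes $O(n\log n)$ calls and ends with a set $S$ such that

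$$\mu(S)\geqslant\mu(S_0)\,e^{-\lambda(\Pi(\operatorname{supp}\mu)-\Pi(S))}.$$

Make $S$ a part and continue. At the end, output $\mu$ conditioned on a part $S$ chosen with probability $\mu(S)$. The information cost is $\mathbf E\sum_S\mu(S)\ln(1/\mu(S))$. The claim follows because $\sum_S\mu(S)\ln(1/\mu(S_0))\leqslant\int_0^1\ln(1/u)\,du=1$. □

COROLLARY 3.5 (Taming). *There is a polynomial-time sampler with tame output whose own law is a guided run of information cost at most $2$.*

PROOF. If $\mu$ is not tame, (2.1) finds $f$ with $\max|f|>n^3\|f\|_\mu$. The set where $|f|\leqslant n^{-2}\max|f|$ is $1$-thin and has probability at least $1-n^{-2}$. Apply Lemma 3.4 with $\lambda=2n^{-2}$. □

## 4. Splittings versus Gaussian behavior

This section proves the central limit theorem that underlies our results.

THEOREM 4.1. *For every $\epsilon>0$ there are $\kappa>0$ and a polynomial-time sampler $\mathrm{SPLIT}(\mu,U,\tau)$ with the following property. Let $\mu$ be tame, let $U\subseteq\mathcal A$ have dimension at most $d$, and let $0<\tau\leqslant1$. Let $t\in U$ have $\sigma_\mu(t)>0$, and put $z=(t-\mathbf E_\mu t)/\sigma_\mu(t)$. Then there is a guided run with*

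$$\text{information cost }O(\log^2n)\cdot(d/L+L\tau^2+1),\qquad\text{advice cost }O(\log^2n)\cdot L\tau^2,$$

*for which either*

$$\mathbf E_P\,\sigma_{\mu_\omega}(t)\leqslant(1-\kappa)\,\sigma_\mu(t),\tag{4.2}$$

*or else both of the following hold:*

(i) $\mathbf E_\mu[z^2;|z|>4/\tau]\leqslant1/4$;

(ii) *if $\tau=1$, the distribution function of $z$ is everywhere within $\epsilon$ of that of a standard Gaussian.*

In the proof, $O(\cdot)$ hides absolute constants. We write $o(1)$ for quantities that tend to $0$ with $\kappa$, uniformly over all inputs with $n\geqslant n_0(\kappa)$.

**4.1. The sampler.** Take an orthonormal basis of $\{f-\mathbf E_\mu f:f\in U\}$, and let $d\leqslant n$ now denote its size. (If $d=0$, the sampler returns $\mu$.) We write $x$ both for a point and for its vector of basis values in $\mathbb R^d$. Under $\mu$, this vector has mean $0$, identity covariance, and Euclidean norm $|x|_2\leqslant n^3$. Moreover, $z=w\cdot x$ with $|w|_2=1$.

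Let $q$ be the least even integer with $q\geqslant\log_2n+2$. Let $J=4n^c$ for a sufficiently large absolute integer $c$, and put

$$h=n^{-5},\qquad\rho=\frac1{JL},\qquad\alpha=\sqrt{\frac d{Jq^2L}},\qquad D=1+\frac{\tau^2q^2L}{\kappa^2},\qquad B=\frac1\kappa\Big(D+\frac{d\ln n}L\Big).$$

Note that $B\leqslant n$.

The sampler maintains a distribution $\nu$, initially $\mu$. Let $m$ and $C$ be its mean and covariance. Give $\mathbb R^d$ the inner product

$$\langle a,b\rangle=a^{\mathsf T}(C+n^{-2}I)\,b,$$

with norm $|a|$. Unit vectors, projections, eigenvalues, and Frobenius norms all refer to this inner product. A unit vector $a$ has $|a|_2\leqslant n$, so $|a\cdot(x-m)|\leqslant2n^4$. Define the self-adjoint operator $T(a)$ by

$$\langle b,T(a)b'\rangle=\mathbf E_\nu\big[(a\cdot(x-m))\,(b\cdot(x-m))\,(b'\cdot(x-m))\big].$$

This expression is symmetric in $a,b,b'$.

The sampler also maintains a self-adjoint operator $N$ with $0\preceq N\preceq I$, initially $0$. It records the directions in which the variance has been growing. Let $V_u$ be the span of the eigenvectors of $N$ with eigenvalue above $u$, and let $F_u$ be the projection onto $V_u^\perp$. Then

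$$I-N=\int_0^1F_u\,du.$$

Whenever $\nu$ changes, we keep the subspaces $V_u$ fixed and redefine $N$ by this formula in the new inner product. This preserves the eigenvalues $\lambda_1,\dots,\lambda_d$ of $N$. Put

$$\mathcal L_N(A)=A+\kappa\int_0^1F_uAF_u\,du.$$

In an eigenbasis of $N$, this map multiplies entry $(i,l)$ by $1+\kappa(1-\max\{\lambda_i,\lambda_l\})\in[1,2]$. Entrywise multiplication by $\max\{\lambda_i,\lambda_l\}$ is the operator $\frac12(N\otimes I+I\otimes N+|N\otimes I-I\otimes N|)$. By Section 2.3, therefore, $\mathcal L_N$ is an $n^{O(1)}$-Lipschitz function of $N$ for a fixed inner product.

The sampler secretly draws $x\sim\mu$ and makes random announcements, which form the transcript. There are $J$ stages. Each consists of *repair* moves, made for as long as one applies, followed by one *tilt* move.

*Repair.* A repair applies if

- (R1) some unit vector $a$ has $\|T(a)\|_F^2>L$; or, failing that,
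- (R2) $N$ has a unit eigenvector $a$ with eigenvalue above $1-1/q$.

In case (R2), first lower that eigenvalue by $h^2/(4\kappa)$. In both cases, announce a random sign with mean $h\,a\cdot(x-m)$. Every point $y$ has a *load*, initially $0$, which now increases by $h^2+h^2(a\cdot(y-m))^2$. Announce whether the load of $x$ exceeds $B$, and condition $\nu$ on the two announcements. If the load does exceed $B$, the run *aborts*: from then on, only the steps (T2) below are performed.

*Tilt.* Let $e_1,\dots,e_d$ be an orthonormal basis.

- (T1) Announce a uniform index $i$ and a uniform sign $\xi$. Replace $N$ by $(N+\Delta)_+$, where $\Delta=\xi\alpha\,\mathcal L_N(T(e_i))$.
- (T2) Announce $G=\rho x+\sqrt\rho\,g$, where $g$ has independent standard Gaussian coordinates. Multiply each $\nu(y)$ by $\exp(G\cdot y-\rho|y|_2^2/2)$ and normalize.

The output is the final $\nu$. Since $\|\Delta\|_F\leqslant2\alpha\sqrt L\leqslant1/q$, the condition $N\preceq I$ is preserved. There are at most $B/h^2+1$ repairs, and (R1) is an eigenvalue computation. Hence the running time is polynomial.

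**4.2. The guided run.** Let $\gamma_j=4\tau/J$ in the first and last quarters of the stages, and $\gamma_j=-4\tau/J$ in the middle half. Let $\theta$ be the sum of the $\gamma_j$ over the stages completed so far. Thus $\theta$ travels from $0$ to $\tau$, then to $-\tau$, and back to $0$. For the distribution $\nu$ just before step (T2) of stage $j$, put

$$Z_j=\mathbf E_\nu e^{\gamma_jz},\qquad\nu^+=\nu e^{\gamma_jz}/Z_j.$$

Let $W$ be the product of the $Z_j$ so far. Let $M$ be the current value of $\mathbf E_\nu z$ minus the sum of the differences $\mathbf E_{\nu^+}z-\mathbf E_\nu z$ so far. Write $v=\sigma_\nu(z)^2$, and define

$$\Phi=|w|^2+\kappa\langle w,(I-N)w\rangle=|w|^2+\kappa\int_0^1\operatorname{dist}(w,V_u)^2\,du.$$

Then

$$v\leqslant|w|^2\leqslant\Phi\leqslant(1+\kappa)(v+n^{-2}).\tag{4.3}$$

Finally, put $Y=\Phi+\frac12M^2+\beta$. Here $\beta$ is an allowance for errors. It starts at $2/n$ and decreases by $h^2/(2n^2)$ at each repair and by $1/(Jn)$ at each tilt, so it stays nonnegative. Initially $Y\leqslant1+2\kappa$.

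All these quantities are functions of $w$ and the transcript. Let $k^*$ be the first move after which $Y>2$ or the run has aborted. If there is no such move, let $k^*$ be the last move, and say that the event $\mathcal G$ holds.

The guided run $P$ differs from the sampler in two ways. In (T2) of stage $j$, it announces $G=\gamma_jw+\rho x+\sqrt\rho\,g$. In (T1), up to move $k^*$, the sign $\xi$ has conditional mean $\gamma_jd\langle w,e_i\rangle/(\kappa\alpha)$ given $i$. This mean has absolute value at most $n^{O(1)}J^{-1/2}\leqslant1$, and it gives

$$\mathbf E\,\Delta=\frac{\gamma_j}\kappa\,\mathcal L_N(T(w)).\tag{4.4}$$

The rules for updating $\nu$ and $N$ are unchanged.

We analyze $P$ through a second law $Q$ on transcripts. Under $Q$ the announcements follow the same rules as under $P$, but the hidden point is drawn afresh at each move: from $\nu$ in a repair, and from $\nu^+$ in (T2).

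LEMMA 4.5. *Under $Q$, step (T2) amounts to replacing $\nu$ by $\nu^+$ and then conditioning on $G$. At any stopping time, every nonnegative function $F$ of $x$ and the transcript so far satisfies*

$$\mathbf E_P\big[Fe^{\theta z(x)}\big]=\mathbf E_Q\big[W\cdot\mathbf E_{x\sim\nu}F\big].\tag{4.6}$$

PROOF. As a function of $x$, the likelihood of $G$ is proportional to $\exp(G\cdot x-\gamma_jz(x)-\rho|x|_2^2/2)$. Multiplying by $\nu^+(x)$ gives the update in (T2), which proves the first claim. By Bayes' rule and induction on the moves, the densities satisfy

$$P(\omega,x)\,e^{\theta z(x)}=W\,Q(\omega)\,\nu(x)$$

for every partial transcript $\omega$. Summing over the values of the stopping time gives (4.6). □

At the end $\theta=0$, so the output is the conditional law of $x$ under $P$. Hence $P$ is indeed a guided run.

We now bound its costs. For the advice cost, compare $P$ with the sampler jointly with $x$. The steps (T2) contribute $\sum_j\gamma_j^2/(2\rho)=8\tau^2L$. Since $|w|^2\leqslant2$ before move $k^*$, the steps (T1) contribute at most

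$$\sum_j\frac{2\gamma_j^2d}{\kappa^2\alpha^2}=\frac{32\tau^2q^2L}{\kappa^2}.$$

The information cost is the mutual information between $x$ and the transcript. It is at most the expected relative entropy of the transcript given $x$ with respect to any one law on transcripts. Choose the law in which repair signs are uniform, each load announcement is positive with probability $n^{-12}$, step (T1) is as in $P$, and $G=\gamma_jw+\sqrt\rho\,g$. This gives the bound $(B+1)+O(\log n)+d/(2L)$. Both costs are as claimed in Theorem 4.1.

**4.3. Controlling the variance.** We first record the effect of conditioning. If $\nu'$ is random with $\mathbf E\nu'=\nu$, then

$$\mathbf E\,C'=C-\mathbf E\,(m'-m)(m'-m)^{\mathsf T}.\tag{4.7}$$

Consequently, $M$ is a $Q$-martingale, and a conditioning lowers $|w|^2+\frac12M^2$ in expectation by $\frac12\mathbf E(w\cdot(m'-m))^2$. Both $\operatorname{dist}(w,V_u)^2$ and $\ln\det(C+n^{-2}I)$ are concave and monotone in $C$, so neither rises in expectation.

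Passing from $\nu$ to $\nu^+$ changes $\langle a,b\rangle$, for unit $a$ and $b$, by

$$\gamma_j\langle a,T(w)b\rangle\pm n^{O(1)}J^{-2}.\tag{4.8}$$

It changes $\mathbf E_\nu z$ by $\gamma_jv\pm n^{O(1)}J^{-2}$. Also $\ln Z_j=\gamma_j\mathbf E_\nu z\pm n^{O(1)}J^{-2}$. All three estimates are Taylor expansions. Before move $k^*$ we have $v\leqslant2$ and $|M|\leqslant2$. Since $\sum_j|\gamma_j|\leqslant4$, it follows that

$$|\mathbf E_\nu z-M|\leqslant9,\qquad|\ln W|\leqslant45\qquad\text{up to and including move }k^*.\tag{4.9}$$

LEMMA 4.10. *Under $Q$, the process $Y$ stopped at $k^*$ is a nonnegative supermartingale.*

PROOF. A repair of type (R1) is a conditioning, so it does not raise $Y$ in expectation.

In a repair of type (R2), lowering the eigenvalue raises $\Phi$ by

$$\frac{h^2}4\langle a,w\rangle^2\leqslant\frac{h^2}2(a^{\mathsf T}Cw)^2+\frac{h^2}{2n^2}.$$

Conditioning on the sign moves $m$ by $\pm hCa$, which pays for the first term by (4.7). The allowance pays for the second.

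Now consider a tilt, and let $N'=(N+\Delta)_+\succeq N+\Delta$. By (4.4), step (T1) changes $\Phi$ in expectation by at most

$$-\gamma_j\langle w,\mathcal L_N(T(w))\,w\rangle.$$

Next, pass to $\nu^+$. Bound each new distance from $w$ to $V_u$ by using the old nearest point. By (4.8), $\Phi$ changes by at most

$$\gamma_j\langle w,\mathcal L_{N'}(T(w))\,w\rangle+n^{O(1)}J^{-2}.$$

Since $\|N'-N\|_F\leqslant\|\Delta\|_F\leqslant n^{O(1)}J^{-1/2}$, the two changes add up to at most $n^{O(1)}J^{-3/2}\leqslant1/(Jn)$. The allowance pays for this. The rest of the tilt is a conditioning. □

**4.4. Bounding the number of repairs.**

LEMMA 4.11. *Under $Q$, the run aborts at move $k^*$ with probability $o(1)$.*

PROOF. Let $n_1$ and $n_2$ count the repairs of each type up to move $k^*$. Just before any tilt in this period, $\|T(a)\|_F^2\leqslant L$ for all unit $a$, and hence $\|T(w)\|_F^2\leqslant2L$.

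To bound $n_1$, consider $\ln\det(C+n^{-2}I)$. It starts below $1$ and is always at least $-2d\ln n$. A repair of type (R1) changes it in expectation by at most

$$\tfrac12\ln\det(I+hT(a))+\tfrac12\ln\det(I-hT(a))\leqslant-\tfrac12h^2L.$$

It can rise in expectation only through the passages to $\nu^+$. By (4.8) and $|\operatorname{tr}T(w)|\leqslant\sqrt{2dL}$, these contribute $O(\sqrt{dL})$ in total. Thus

$$\mathbf E_Q[h^2n_1]=O(d\ln n/L+1).$$

To bound $n_2$, consider $\Psi=\operatorname{tr}N^q$, which starts at $0$. It changes only in (R2) and (T1). A repair of type (R2) lowers it by at least $q(1-2/q)^{q-1}h^2/(4\kappa)\geqslant h^2$. For (T1), expand in an eigenbasis $f_1,\dots,f_d$ of $N$. Since $q$ is even,

$$\operatorname{tr}\big((N+\Delta)_+\big)^q\leqslant\operatorname{tr}(N+\Delta)^q\leqslant\Psi+q\operatorname{tr}(N^{q-1}\Delta)+q^2\sum_{l,l'}\lambda_l^{q-2}\Delta_{ll'}^2+n^{O(1)}J^{-3/2}.$$

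By (4.4) and $\|N^{q-1}\|_F^2\leqslant\Psi$, the linear term has expectation at most

$$q\sqrt\Psi\cdot\frac{4\tau}{J\kappa}\cdot2\sqrt{2L}\leqslant\frac{\Psi+32D}J.$$

For the quadratic term we use the symmetry of the third moments:

$$\mathbf E\sum_{l'}\Delta_{ll'}^2\leqslant\frac{4\alpha^2}d\sum_{i,l'}\langle f_l,T(e_i)f_{l'}\rangle^2=\frac{4\alpha^2}d\|T(f_l)\|_F^2\leqslant\frac4{Jq^2}.$$

Separating the eigenvalues above and below $1/2$ gives $\sum_l\lambda_l^{q-2}\leqslant4\Psi+1$. Hence a tilt raises $\Psi$ in expectation by at most $(17\Psi+O(D))/J$. There are $J$ tilts, so the expected total increase is $O(D)$. Therefore $\mathbf E_Q[h^2n_2]=O(D)$, and

$$\mathbf E_Q[h^2(n_1+n_2)]=O(\kappa B).$$

Fix $u\geqslant1$. In a repair, the load of a point drawn from $\nu$ grows by at most $2h^2$ on average. Apply (4.6) and (4.9) to each repair and sum:

$$\mathbf E_P[\text{load of }x\text{ at move }k^*;\ |z(x)|\leqslant u]=O(e^u\kappa B).$$

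So under $P$, the probability that the run aborts at $k^*$ and $|z(x)|\leqslant u$ is $O(e^u\kappa)$. A second use of (4.6), at move $k^*$, gives

$$\mathbf E_Q[\nu(|z|\leqslant u);\ \text{abort at }k^*]=O(e^{2u}\kappa).$$

At move $k^*$ we also have $\mathbf E_\nu z^2=O(1+Y)$ by (4.9). Lemma 4.10 then gives $\mathbf E_Q\,\nu(|z|>u)=O(u^{-2})$. The abort probability is thus $O(e^{2u}\kappa+u^{-2})$. Take $u=\frac14\ln(1/\kappa)$. □

**4.5. The dichotomy.**

PROOF (of Theorem 4.1). Suppose that (4.2) fails. By (3.2), the final variance satisfies $\mathbf E_P(\sqrt v-1)^2\leqslant2\kappa$. On $\mathcal G$ we have $Q\leqslant e^{45}P$, by (4.6) and (4.9). Together with Lemma 4.11, this shows that with $Q$-probability $1-o(1)$, one of two things happens: either $Y_{k^*}>2$, or $\mathcal G$ holds and $Y_{k^*}\geqslant\Phi_{k^*}\geqslant1-o(1)$.

On the other hand, $Y_{k^*}\geqslant0$ and $\mathbf E_QY_{k^*}\leqslant1+2\kappa$. It follows that

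$$Q(\mathcal G)=1-o(1),\qquad\mathbf E_Q|Y_{k^*}-1|=o(1),\qquad\mathbf E_QM_{k^*}^2=o(1).$$

The stopped process $Y$ is the sum of the Doob martingale of $Y_{k^*}$ and a nonnegative supermartingale with initial value $o(1)$. By the maximal inequalities, with $Q$-probability $1-o(1)$ we have $Y=1+o(1)$ and $M=o(1)$ throughout the run. By (4.3) and the expansions that follow (4.8), we then have throughout

$$v=1+o(1),\qquad\mathbf E_\nu z=\theta+o(1),\qquad W=e^{\theta^2/2}+o(1).\tag{4.12}$$

Let $\mathcal G_j$ be the event that $Y\leqslant2$ and no abort occurs through the end of stage $j$. On $\mathcal G_j$, both $W$ and $\mathbf E_\nu z^2$ are $O(1)$ at that time. We may therefore substitute (4.12) in (4.6), with error $o(1)$. At the end of the run, this gives

$$P(\mathcal G)=1-o(1),\qquad\mathbf E_P[z^2;\mathcal G]=1-o(1).\tag{4.13}$$

At the two stages where $\theta=\pm\tau$, it gives

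$$\mathbf E_P[z^2e^{\pm\tau z};\mathcal G]\leqslant e^{\tau^2/2}(1+\tau^2)+o(1)\leqslant4.$$

Since $\mathbf E_Pz^2=1$, we obtain $\mathbf E_\mu[z^2;|z|>4/\tau]\leqslant8e^{-4}+o(1)$. This proves (i) for small $\kappa$.

Now let $\tau=1$. For each value $\theta$ visited and each fixed $u\geqslant1$, equations (4.6), (4.12), and (4.13), with Chebyshev's inequality for $\nu$, give

$$\mathbf E_\mu[e^{\theta z};|z|\leqslant u]=e^{\theta^2/2}+O(u^{-2})+o(1).$$

Suppose that (ii) failed along a sequence of such inputs with $\kappa\to0$. The laws of $z$ have variance $1$, so a subsequence converges weakly. The visited values of $\theta$ become dense in $[-1,1]$. Pass to the limit at those $u$ for which $\pm u$ are not atoms of the limit law, and then let $u\to\infty$. The limit law has moment generating function $e^{\theta^2/2}$ on $[-1,1]$, so it is standard Gaussian. Its distribution function is continuous, so the distribution functions converge uniformly. This is a contradiction. □

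## 5. Splittings for arbitrary weights

From now on, constants may depend on $\epsilon$. Put $K=\exp(\ln^3n)$ and $\delta_0=2^{-11}$. For $t\in\mathcal A$, let

$$\delta_\mu(t)=\mu\big(|t|>\|t\|_\mu/K\big).$$

This is the probability of the top scales of $t$. Our aim is to reduce $\sigma_\mu(t)$ at a cost of about $L\,\delta_\mu(t)$.

**5.1. Functions that nearly vanish.**

LEMMA 5.1. *Let $\mu$ be tame, $t\in U$, $\eta>0$, and $0<\delta\leqslant\delta_0$. Assume that $\mu(|t|>2\eta)\leqslant10\delta$. Then $\|t\|_\mu\leqslant2\sigma_\mu(t)+2\eta$. If $\sigma_\mu(t)\geqslant100\eta$, the guided run of $\mathrm{SPLIT}(\mu,U,20\sqrt\delta)$ satisfies (4.2).*

PROOF. We may assume $\sigma_\mu(t)>0$. Let $A=\{|t|\leqslant2\eta\}$, and let $z$ be as in Theorem 4.1. Since $\mathbf Ez=0$, Cauchy–Schwarz gives $|\mathbf E[z\mid A]|\leqslant\sqrt{10\delta}/(1-10\delta)\leqslant0.1$. Thus $|\mathbf Et|\leqslant2\eta+0.1\sigma_\mu(t)$, which proves the first claim.

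If $\sigma_\mu(t)\geqslant100\eta$, then $|z|\leqslant0.14$ on $A$. With $\tau=20\sqrt\delta$,

$$\mathbf E[z^2;|z|\leqslant4/\tau]\leqslant0.02+160\,\delta/\tau^2=0.42.$$

So conclusion (i) of Theorem 4.1 fails. □

The run in Lemma 5.1 costs about $\dim U/L+L\delta$. We therefore want $t$ to lie close to a known subspace of dimension at most $L^2\delta$. We find such subspaces by trial runs whose splittings are then discarded.

LEMMA 5.2. *There are $\Gamma=O(\log^5n)$ and a randomized test, running in time $\operatorname{poly}(|\operatorname{supp}\mu|)\exp\{O(L\log^6n)\}$, that does one of two things.*

- *It returns a set of probability at least $e^{-\Gamma j/L}$ that is $j$-thin in $\operatorname{supp}\mu$, for some $j\geqslant1$.*
- *It accepts. In this case $\mu$ is tame, and for each power of two $\delta\in[1/L,\delta_0]$ the test outputs a list of $\exp\{O(L\delta\log^6n)\}$ subspaces of $\mathcal A$, each of dimension at most $L^2\delta$.*

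*Moreover, fix $t$ with $\|t\|_\mu=1$ and $\delta_\mu(t)\leqslant\delta_0$. Except with probability $8^{-n}$, acceptance implies that*

(a) $\delta_\mu(t)>1/L$, *and*

(b) *for the power of two $\delta\in[\delta_\mu(t),2\delta_\mu(t))$, some listed subspace contains a function $t'$ with $|t-t'|\leqslant K^{-1/2}$ on $\operatorname{supp}\mu$.*

PROOF. If $\mu$ is not tame, return the set from Corollary 3.5. Otherwise, for each $\delta$, define a *trial* as follows.

Start with $U_0=\mathcal A$. If $d_i=\dim U_i\leqslant L^2\delta$, put $U_i$ on the list and end the trial. If not, start from $\mu$ and alternate taming with $\mathrm{SPLIT}(\cdot,U_i,20\sqrt\delta)$ for at most $O(\log K)$ rounds. After each taming, toss a coin to decide whether to stop. Let $\mu'$ be the result.

Diagonalize the form $\|\cdot\|_{\mu'}^2$ on $U_i$ in a $\mu$-orthonormal basis. Let $U_{i+1}$ be the span of those basis functions $f_1,\dots,f_j$ that have $\|f_l\|_{\mu'}\leqslant n^{-3}$. Put

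$$Z=\Big\{x\in\operatorname{supp}\mu:\sum_lf_l(x)^2\leqslant n^{-4}\Big\}.$$

Markov's inequality gives $\mu'(Z)\geqslant1/2$, and $Z$ is $j$-thin by (2.1). If $j\leqslant d_i/2$, continue with $U_{i+1}$. If $j>d_i/2$, end the trial, and let the test return $Z$ if $\mu(Z)\geqslant e^{-\Gamma j/L}$. A trial has at most $\log_2(n+1)$ steps.

*Success of a trial.* Suppose $\delta\geqslant\delta_\mu(t)$, and let $\eta_i=n^{7i}/K\leqslant K^{-1/2}$. Assume that $d_i>L^2\delta$ and that $U_i$ contains $t_i$ with $|t-t_i|\leqslant\eta_i$ on $\operatorname{supp}\mu$. Then $\mu(|t_i|>2\eta_i)\leqslant\delta$.

Guide the rounds of step $i$ by $t_i$. Stop at the first tame distribution $\nu$ for which $\sigma_\nu(t_i)<100\eta_i$ or $\nu(|t_i|>2\eta_i)>10\delta$. The latter quantity is a martingale, so the second reason for stopping has probability at most $1/10$. By Lemma 5.1, the probability of not stopping within $O(\log K)$ rounds is at most $1/10$.

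Since $d_i/L>L\delta\geqslant1$, this guided run has information cost at most $a=O(\log^5n)\,d_i/L$ and advice cost $O(L\delta\log^5n)$. With probability at least $1/2$ it yields

$$\|t_i\|_{\mu'}\leqslant202\,\eta_i,\qquad\mathrm{KL}(\mu'\|\mu)\leqslant10a.\tag{5.3}$$

By (2.2), the unguided trial achieves (5.3) with probability $\exp\{-O(L\delta\log^5n)\}$.

Assume (5.3). By (2.2) again, $\mu(Z)\geqslant\frac14e^{-20a}\geqslant e^{-\Gamma d_i/(2L)}$ for a suitable $\Gamma=O(\log^5n)$. So if $j>d_i/2$, the test returns $Z$. Otherwise, let $t_{i+1}$ be the $\mu$-orthogonal projection of $t_i$ onto $U_{i+1}$. The basis is orthogonal for both forms, whence

$$\|t_i-t_{i+1}\|_\mu\leqslant n^3\|t_i\|_{\mu'}\leqslant202n^3\eta_i.$$

Tameness gives $|t-t_{i+1}|\leqslant\eta_{i+1}$ on $\operatorname{supp}\mu$, and the induction continues.

Thus with probability $\exp\{-O(L\delta\log^6n)\}$, a trial either returns a set or lists a subspace containing a suitable $t'$. The test runs $\exp\{O(L\delta\log^6n)\}$ trials for each $\delta$, which reduces the failure probability to $8^{-n}$.

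*Very small densities.* Finally, for every subspace listed for $\delta=1/L$, the test enumerates an $n^{-6}$-net of its $\mu$-unit sphere. Each net has $n^{O(L)}$ elements. If some element $f$ has $\mu(|f|\leqslant n^{-2})\geqslant1-1/L$, the test returns this set, which is $1$-thin. If nothing has been returned, the test accepts.

Suppose $\delta_\mu(t)\leqslant1/L$ and the list for $\delta=1/L$ contains a suitable $t'$. By tameness, some net element has $|f-t|\leqslant2n^{-3}$ on $\operatorname{supp}\mu$, so the test does not accept. This proves (a). When $\delta_\mu(t)>1/L$, the analysis of the trials proves (b). □

**5.2. The full splitting.**

THEOREM 5.4. *There is a sampler running in time $\operatorname{poly}(|\operatorname{supp}\mu|)\exp\{O(\sqrt n\log^6n)\}$ with the following property. For every $\mu$, and every $t\in\mathcal A$ with $1\leqslant|t|\leqslant2^{O(n\log n)}$ as in Section 2.2, there is a guided run with both costs $O(\sqrt n\log^9n)$ such that*

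$$\mathbf E_P\ \mu_\omega\big(|t|\leqslant\epsilon^2\|t\|_{\mu_\omega}\big)\leqslant6\epsilon.$$

PROOF. The run has at most $I=O(n\log n)$ iterations. We describe the guide's choices in iteration $i$. The sampler makes the same choices at random: whether to stop, which of steps 3 and 4 to use, which $\delta$, and which subspace.

1. Apply Lemma 3.4 with the test of Lemma 5.2. This gives a tame distribution $\mu_i$ and its lists. Write $\sigma_i=\sigma_{\mu_i}(t)$ and $\delta_i=\delta_{\mu_i}(t)$.
2. Stop if $\mu_i(|t|\leqslant\epsilon^2\|t\|_{\mu_i})\leqslant4\epsilon$. Also stop if the conclusion of Lemma 5.2 fails for $t/\|t\|_{\mu_i}$. Otherwise, call the iteration *active*.
3. If $\delta_i>\delta_0$, run $\mathrm{SPLIT}(\mu_i,\mathcal A,1)$, guided by $t$.
4. If $\delta_i\leqslant\delta_0$, take $\delta$, the subspace $U$, and $t'$ from Lemma 5.2(b). Run $\mathrm{SPLIT}(\mu_i,U,20\sqrt\delta)$, guided by $t'$.

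The test is called at most $2^nn^{O(1)}$ times, so the second kind of stop has probability at most $\epsilon$.

*Progress.* In an active iteration,

$$\sigma_i\geqslant\epsilon\|t\|_{\mu_i}\geqslant\epsilon.\tag{5.5}$$

Indeed, if $\sigma_i<\epsilon\|t\|_{\mu_i}$, then $|\mathbf E_{\mu_i}t|\geqslant0.9\|t\|_{\mu_i}$. Chebyshev's inequality would then bound the probability in step 2 by $2\epsilon^2$.

By (5.5), the standardized version of $t$ has probability above $4\epsilon$ on an interval of length $2\epsilon$. A standard Gaussian has probability below $\epsilon$ on such an interval. So in step 3, conclusion (ii) of Theorem 4.1 fails, and (4.2) holds.

In step 4, Lemma 5.1 with $\eta=K^{-1/2}$ gives (4.2) for $t'$. This function differs from $t/\|t\|_{\mu_i}$ by at most $K^{-1/2}$ on $\operatorname{supp}\mu_i$, which is negligible by (5.5). In both cases, using (3.2) for the next peeling,

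$$\mathbf E[\sigma_{i+1}\mid\text{the past up to }\mu_i]\leqslant(1-\kappa/2)\,\sigma_i.\tag{5.6}$$

By (5.5) and (5.6), iteration $I$ is active with probability at most $\epsilon$ for a suitable $I=O(n\log n)$. This proves the inequality in the theorem.

*Costs.* Supports only shrink, so the drops in $\Pi$ add up to $O(n\log n)$. The peelings therefore cost $O(\Gamma n\log n/L)=O(\sqrt n\log^6n)$, plus $1$ per iteration. An active iteration has $L\delta_i\geqslant1$, by Lemma 5.2(a). All its remaining costs, including the choice from the list, are $O(L\delta_i\log^6n)$. It remains to show that

$$\mathbf E\sum_{i\text{ active}}\delta_i=O(\log K)=O(\log^3n).\tag{5.7}$$

Draw $x$ from the final distribution. Given the past up to $\mu_i$, it has law $\mu_i$. So the left side of (5.7) is the expected number of active iterations with $|t(x)|>\|t\|_{\mu_i}/K$. Call these iterations *charged*.

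By (5.6), Markov's inequality, and a union bound, with probability at least $1-n^{-2}$ all active $i<i'$ satisfy

$$\sigma_{i'}\leqslant n^5(1-\kappa/2)^{i'-i}\sigma_i.$$

The exceptional event contributes at most $In^{-2}\leqslant1$ to (5.7). Outside it, let $i$ be the first charged iteration and $i'$ any later active one. By tameness and (5.5),

$$\sigma_i/K<|t(x)|\leqslant n^3\|t\|_{\mu_{i'}}\leqslant\epsilon^{-1}n^8(1-\kappa/2)^{i'-i}\sigma_i.$$

Hence $i'-i=O(\log K)$, which proves (5.7). □

## 6. From splittings to learning

PROOF (of Theorem 1.2). We obtain error $O(s\epsilon)$, which suffices after rescaling $\epsilon$. Run the sampler of Theorem 5.4 $s$ times in succession, obtaining $\mu^{(1)},\dots,\mu^{(s)}=\mu_\omega$. Let $R$ be the law of the whole transcript. Let $k=O(\sqrt n\log^9n)$ be $s$ times the cost bound in Theorem 5.4, and put $H=e^{(k+1)/\epsilon}$.

Call $x\in\operatorname{supp}\mu_\omega$ *typical for $\omega$* if $\mu_\omega(x)\leqslant H\mu(x)$ and

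$$|g(x)|\leqslant\sqrt{(n+1)/\epsilon}\ \|g\|_{\mu^{(i)}}\qquad(g\in\mathcal A,\ i=1,\dots,s).$$

This can be checked using (2.1). Put $\psi_\omega(x)=\mu_\omega(x)/\mu(x)$ for typical $x$, and $\psi_\omega(x)=0$ otherwise.

The algorithm draws $\lceil H^4/\epsilon^2\rceil$ transcripts from $R$. For each, it outputs the products of $\psi_\omega$ with all monomials of degree $O(s\sqrt n/\epsilon^4)$. The number of features and the running time are as claimed.

Let $f=F(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_s)$, with each $t_i$ as in Section 2.2. Let $P$ be the run whose $i$th piece is guided by $t_i$. Draw $\omega\sim P$ and $x\sim\mu_\omega$, so that $x\sim\mu$. With probability $1-O(s\epsilon)$, the following all hold:

- $x$ is typical for $\omega$, by (2.3) for the joint law of $(\omega,x)$ and Markov's inequality for (2.1);
- $(dP/dR)(\omega)\leqslant H$, by (2.3);
- $|t_i(x)|>\epsilon^2\|t_i\|_{\mu^{(i)}}$ for every $i$, by Theorem 5.4.

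Apply the polynomial of Section 2.2, with $\gamma=\epsilon^2\sqrt{\epsilon/(n+1)}$, to each function $t_i/(\sqrt{(n+1)/\epsilon}\,\|t_i\|_{\mu^{(i)}})$. Substitute the results in the multilinear extension of $F$. This gives a polynomial $p_\omega$ of degree $O(s\sqrt n/\epsilon^4)$. It is bounded by $1$ on typical points, and it is within $s\epsilon$ of $f(x)$ when the three conditions hold.

Define $g_\omega=(dP/dR)(\omega)\,\psi_\omega p_\omega$ if $(dP/dR)(\omega)\leqslant H$, and $g_\omega=0$ otherwise. Then $|g_\omega|\leqslant H^2$. By Bayes' rule,

$$\mathbf E_R\,g_\omega(x)=\mathbf E_P\big[p_\omega(x);\ x\text{ typical},\ dP/dR\leqslant H\ \big|\ x\big].$$

Hence $\mathbf E_\mu|f-\mathbf E_Rg_\omega|=O(s\epsilon)$. The average of $g_\omega$ over the sampled transcripts lies in the span of the features. At every point it has mean $\mathbf E_Rg_\omega$ and variance at most $\epsilon^2$. This completes the proof. □

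Theorem 1.1 is the case $s=1$ of Theorem 1.3. Our features are defined only on the support of the given distribution. We therefore include the test point in the sample, as in transductive learning (Vapnik 1998).

PROOF (of Theorem 1.3). Take $r$ from Theorem 1.2, and let $m=r^2$. Draw examples $(x^1,y^1),\dots,(x^{2m-1},y^{2m-1})$, the randomness for the feature algorithm, and a uniform $u\in[-1,1]$. On input $x^{2m}$, the hypothesis does the following.

1. Compute the features for the empirical distribution $\mu$ of $x^1,\dots,x^{2m}$.
2. Find $g$ in their span that minimizes $\frac1m\sum_{i\leqslant m}|g(x^i)-y^i|$ to within $\epsilon$. This is a convex program, solvable in time $\operatorname{poly}(m)$.
3. Output the sign of $g(x^{2m})-u$.

Let $(x^{2m},y^{2m})$ be a fresh example. The function $g$ depends on the last $m$ examples only through $\mu$. By symmetry, the expected error of the hypothesis equals the expected error of $\operatorname{sgn}(g-u)$ on the second half of the sample.

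Condition on the unordered sample and on the features. Thresholds of linear combinations of $r$ features label the sample in at most $(2m)^{O(r)}$ ways, and the division into halves is uniformly random. By Hoeffding's inequality for sampling without replacement and a union bound, the errors on the two halves differ in expectation by $O(\sqrt{r\log m/m})\leqslant\epsilon$.

On the first half, the error averaged over $u$ is at most $\frac1{2m}\sum_{i\leqslant m}|g(x^i)-y^i|$, as in Kalai *et al.* (2008). Compare $g$ with the approximation that Theorem 1.2 provides for an optimal concept. The expectation of this quantity is then at most $\mathsf{opt}+2\epsilon$.

The hypothesis thus has expected error at most $\mathsf{opt}+3\epsilon$. By Markov's inequality, its error is at most $\mathsf{opt}+4\epsilon$ with probability at least $\epsilon/2$. Repeat $O(1/\epsilon)$ times, select the best hypothesis on fresh examples, and rescale $\epsilon$. □

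## 7. Related work

**Approximate rank and learning.** Gollakota *et al.* (2020) turned lower bounds for polynomial approximation into lower bounds for correlational statistical queries. Diakonikolas *et al.* (2025) and Chen *et al.* (2026) escape these bounds for disjunctions. The former guess information about the target, restrict the distribution, and then apply regression. We follow the same outline. Their guesses use the fact that one rejected example eliminates many variables from a disjunction. Halfspaces have no such property, and Theorem 4.1 takes its place.

**Subexponential algorithms for halfspaces.** The closest work is that of Alman *et al.* (2026). They guess a Gaussian vector correlated with the target and use it to find a region of mass $2^{-\tilde O(\sqrt n)}$ on which a halfspace is nearly constant. Step (T2) of our guided run is an incremental form of this idea. One such region suffices for weak learning without noise. With arbitrary labels, however, the target's advantage may lie entirely on points close to its boundary, so we must account for nearly all of the distribution. Their theorem holds on $\mathbb R^n$ with polynomial dependence on $1/\epsilon$, and Theorem 1.3 does not subsume it. The $2^{O(n/\log\log n)}$-time learner of arXiv:2612.42369 likewise covers many more halfspaces, and much smaller $\epsilon$, than ours does.

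**Sources of the method.** Gradual reweighting, with the covariance driven by third moments, is the stochastic localization of Eldan (2013). Reweighting at a cost of about the square root of the dimension appears in Rothvoss (2014) and Barak *et al.* (2017). An early instance is the protocol of Babai *et al.* (1986) for disjointness under product distributions. Our estimate for $\operatorname{tr}N^q$ is the trace-moment computation familiar from the noncommutative Khintchine inequality (Lust-Piquard 1986). Bounding outlier removal by a volume argument is due to Blum *et al.* (1998) and Dunagan & Vempala (2004), and Lemma 3.3 is a lattice version of it. Diaconis & Freedman (1984) showed that under mild conditions *most* linear functions of a high-dimensional distribution are nearly Gaussian. Theorem 4.1 concerns *every* linear function, at the price of conditioning.

## 8. Conclusions and open problems

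Halfspaces have approximate rank $2^{\Omega(n)}$. We have shown that under each distribution they are nevertheless approximated on average by $2^{\tilde O(\sqrt n)}$ features, and that these features can be found from unlabeled data.

One open problem is the dependence on $\epsilon$, which we have not quantified. Some dependence in the exponent is unavoidable for statistical query algorithms. For odd $n$, majority has correlation $\Theta(1/\sqrt n)$ with parity, so accuracy $c/\sqrt n$ already allows one to detect arbitrary parities. A bound of $2^{\tilde O(\sqrt n/\epsilon)}$ would be consistent with this.

A second problem is to extend Theorem 1.1 to real inputs of unbounded precision, where Lemma 3.3 is unavailable.

Finally, we do not know whether the exponent $1/2$ is optimal. Even for disjunctions, we know of no exponential lower bound on the number of distribution-dependent features. The related question of Klivans & Sherstov (2010), whether polynomial-size DNF formulas have exponential statistical query dimension, is not settled here.

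## References

Josh Alman, Shyamal Patel & Rocco A. Servedio (2026). Learning functions of halfspaces. arXiv:2603.08700.

Huzihiro Araki & Shigeru Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* **81**, 89–96.

arXiv:2612.42369. Subexponential-time agnostic learning of halfspace compositions. Preprint.

László Babai, Péter Frankl & Janos Simon (1986). Complexity classes in communication complexity theory. In *Proc. of the 27th FOCS*, 337–347.

Boaz Barak, Pravesh K. Kothari & David Steurer (2017). Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. of the 49th STOC*, 975–988.

Avrim Blum, Alan Frieze, Ravi Kannan & Santosh Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22**, 35–52.

Xi Chen, Shyamal Patel & Rocco A. Servedio (2026). A mysterious connection between tolerant junta testing and agnostically learning conjunctions. In *Proc. of the 58th STOC*, 93–100.

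E. W. Cheney (1966). *Introduction to Approximation Theory*. McGraw-Hill, New York.

Persi Diaconis & David Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**(3), 793–815.

Ilias Diakonikolas, Daniel M. Kane & Lisheng Ren (2025). Faster algorithms for agnostically learning disjunctions and their implications. In *Proc. of the 38th COLT*, 1531–1558.

John Dunagan & Santosh Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* **68**(2), 335–373.

Ronen Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**(2), 532–569.

Aravind Gollakota, Sushrut Karmalkar & Adam Klivans (2020). The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925.

Adam Tauman Kalai, Adam R. Klivans, Yishay Mansour & Rocco A. Servedio (2008). Agnostically learning halfspaces. *SIAM J. Comput.* **37**(6), 1777–1805.

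Michael J. Kearns, Robert E. Schapire & Linda Sellie (1994). Toward efficient agnostic learning. *Machine Learning* **17**(2–3), 115–141.

Adam R. Klivans & Alexander A. Sherstov (2010). Lower bounds for agnostic learning via approximate rank. *Comput. Complex.* **19**(4), 581–604.

Françoise Lust-Piquard (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris Sér. I* **303**, 289–292.

Saburo Muroga (1971). *Threshold Logic and Its Applications*. Wiley, New York.

Thomas Rothvoss (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

Alexander A. Sherstov (2011). The pattern matrix method. *SIAM J. Comput.* **40**(6), 1969–2000.

Vladimir N. Vapnik (1998). *Statistical Learning Theory*. Wiley, New York.
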